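# An Elementary Proof of the Stationary Approximation Theorem for Locally Stationary Linear Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the stationary approximation theorem of Alagbe, Bamogo and Beaulac. The theorem concerns linear processes with a Lipschitz trend, a smoothly varying filter with finite first moment, and independent, $L^2$-bounded innovations whose laws are Wasserstein-Lipschitz in rescaled time. Such a process can be coupled with a strictly stationary one with $L^2$ error $O(|t/T-u|+1/T)$. Our proof needs no existence theorem for optimal transport plans. It uses the definition of an infimum and one termwise estimate, and it covers the multivariate, Lipschitz and Hölder versions at once. Truncating the filter makes the approximant β-mixing. We also show by an example that the same authors' separate generalization bound for BlockBoost is false as stated.

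## 1 Introduction

A risk model fitted on recent returns is useful only if the market has changed little over the estimation window. Local stationarity, introduced by Dahlhaus [4], expresses this idea: near each rescaled time $u$, the series should resemble a stationary one. For linear processes with i.i.d. innovations, one freezes the coefficients at $u$ and keeps the same noise [5]. Dahlhaus, Richter and Wu [6] developed a nonlinear theory, and Truquet [10] obtained Wasserstein approximations for inhomogeneous Markov chains.

In their work on boosting and Value at Risk, Alagbe, Bamogo and Beaulac [1] let the law of the innovations drift as well, so that the noise itself must be replaced. Their key approximation result, Theorem 4.1, shows that this is possible at the usual rate. The only proof we know of is theirs. It invokes the existence of optimal transport plans [11, Theorem 4.1], introduces an intermediate process, and estimates two distances separately. The argument is then repeated in higher dimension. How much of this does the theorem require?

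Our objective is to prove it from the definitions. The conclusion already tolerates an error of order $1/T$, so **any coupling within $1/T$ of optimal is good enough**, and such a coupling exists by the definition of an infimum. Every error is then a multiple of a single number, and one estimate finishes the proof.

The ingredients are classical. Comparing sums through independent coupled pairs appears in Bickel and Freedman [2, Section 8], and choosing a near-minimizer is a routine device. The separation of filter error from noise error is the same as in [1]. Our contribution is the shorter, self-contained argument that results, given in Appendix A.1.

We also address two neighboring claims of [1]. The β-mixing of the approximant needs a repair (Corollary 3.2). The generalization bound [1, Theorem 3.5] admits a counterexample (Proposition 3.3). Neither point affects the approximation theorem.

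## 2 Background and Preliminaries

### 2.1 Couplings and mixing

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and for the induced matrix norm, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. A *coupling* of two random objects is a realization of both on one probability space, each with its prescribed law. The Wasserstein distance is

$$W_2(P,Q)=\inf\{\|Y-Y'\|_2:\ Y\sim P,\ Y'\sim Q\},$$

where the infimum runs over all couplings.

For a stationary sequence $(Y_t)$, let $\beta(n)$ be the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge n}$ and the product of their laws. The sequence is *β-mixing* if $\beta(n)\to0$.

### 2.2 The block boosting algorithm

This subsection is needed only for Proposition 3.3. BlockBoost [1, Algorithm 2] receives a class $H$ of $\{\pm1\}$-valued functions and a sample $(x_t,y_t)_{t\le T}$ with $y_t\in\{\pm1\}$. The sample is divided into consecutive blocks $B_1,\dots,B_K$ of length $L$. Starting from $F_0=0$, round $m$ uses the probability weights

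$$D_m(t)\propto\exp\Big(-\frac1L\sum_{r\in B_i}y_rF_{m-1}(x_r)\Big),\qquad t\in B_i.$$

It selects $h_m\in H$ with the smallest $D_m$-weighted error $e_m$, and stops if $e_m=0$ or $e_m\ge1/2$. Otherwise it sets $F_m=F_{m-1}+\alpha_mh_m$, where $\alpha_m=\frac12\log\frac{1-e_m}{e_m}$. The output after $M$ rounds is $f_M=\operatorname{sgn}F_M$, with $\operatorname{sgn}0=+1$.

## 3 Approximation of Locally Stationary Sequences

### 3.1 Locally stationary sequences

Consider the $\mathbb R^d$-valued array

$$X_{t,T}=\mu(t/T)+\sum_{j\in\mathbb Z}a_{t,T}(j)\,\varepsilon_{t-j,T},\qquad 1\le t\le T.\tag{3.1}$$

The coefficients are $d\times d$ matrices. For each $T$, the innovations $(\varepsilon_{s,T})_{s\in\mathbb Z}$ are independent, with laws $P_{s,T}$. We label the assumptions as in [1].

**(A1)** There are matrices $a(u,j)$ for $u\in[0,1]$, an exponent $\theta\in(0,1]$, and summable nonnegative sequences $(\ell_j)$ and $(b_j)$ such that, with $\bar a_j=\sup_u|a(u,j)|$,

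$$\text{(i) }\sum_j\bar a_j<\infty,\qquad\text{(ii) }\sum_j|j|\,\bar a_j<\infty,$$

$$\text{(iii) }|a(u,j)-a(v,j)|\le\ell_j|u-v|^\theta,\qquad\text{(iv) }|a_{t,T}(j)-a(t/T,j)|\le b_j/T.$$

**(A2)** $\|\varepsilon_{s,T}\|_2\le M_\varepsilon$ for all $s$ and $T$.

**(A3)** $W_2(P_{s,T},P_{r,T})\le L_\varepsilon|s-r|/T$ for all $s$, $r$ and $T$.

**(A5)** $|\mu(u)-\mu(v)|\le L_\mu|u-v|$ for all $u,v\in[0,1]$.

Three comments relate these conditions to those of [1].

- The derivative condition of [1] implies (iii) with $\theta=1$ and $\ell_j=\sup_u|\partial_ua(u,j)|$, by the mean value inequality.
- Condition (A4) of [1] asks for an i.i.d. sequence with a given law. It always holds, so we omit it.
- The bound in (A2) is uniform in $T$, as it is in the proof in [1]. This uniformity cannot be dropped. For $X_{t,T}=(t/T)\varepsilon_{t,T}$ with $\varepsilon_{t,T}\sim\mathcal N(0,T^2)$, the error at $t=T$, $u=1/T$ is at least $T-1$ under every coupling.

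### 3.2 Approximation by a stationary sequence

**Theorem 3.1** (Stationary approximation; Alagbe, Bamogo and Beaulac [1])**.** *Let the array (3.1) satisfy (A1)–(A3) and (A5). For every $T\ge1$ and $u\in[0,1]$, its innovations can be coupled with an i.i.d. sequence $(\tilde\varepsilon_s)_{s\in\mathbb Z}$ of law $P_{\lceil uT\rceil,T}$ so that*

$$\tilde X_t(u)=\mu(u)+\sum_{j\in\mathbb Z}a(u,j)\,\tilde\varepsilon_{t-j}$$

*is strictly stationary and, for all $1\le t\le T$,*

$$\|X_{t,T}-\tilde X_t(u)\|_2\le C\Big(\Big|\frac tT-u\Big|^\theta+\frac1T\Big).\tag{3.2}$$

*The constant is independent of $t$, $T$ and $u$:*

$$C=L_\mu+M_\varepsilon\sum_j(b_j+\ell_j)+(L_\varepsilon+1)\sum_j(1+|j|)\,\bar a_j.$$

*Consequently, $\mathbb E|X_{t,T}-\tilde X_t(u)|^2\le2C^2|t/T-u|^{2\theta}+2C^2/T^2$.*

*Proof.* Couple each innovation to within $1/T$ of the infimum and compare the two series term by term. See Appendix A.1. □

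The case $d=\theta=1$ gives Theorem 4.1 of [1], with $c_1=c_2=C$. The general statement also gives Corollaries 4.2, 4.3 and 4.4 there. When $uT$ is an integer, our reference law is the law $P_{uT,T}$ prescribed in [1]. Rounding covers the other values of $u$, for which [1] does not specify one.

*Remark 3.1.* It is asserted in [1] that $\tilde X(u)$ is β-mixing when the innovations have a continuous density. This can fail. Take standard Gaussian innovations and $\mu=0$. Let the filter be constant in time and consist of the Fourier coefficients of a smooth, real, even, $2\pi$-periodic function $g\not\equiv0$ that vanishes on an interval. All the assumptions hold, and the spectral density is $f=g^2/(2\pi)$.

By Kolmogorov's formula [3, Theorem 5.8.1], the one-step mean square prediction error is $2\pi\exp\big(\frac1{2\pi}\int_{-\pi}^{\pi}\log f\big)=0$. By induction, every $\tilde X_n(u)$ is almost surely determined by $(\tilde X_t(u))_{t\le0}$. The event $\{\tilde X_n(u)>0\}$ has probability $1/2$, so $\beta(n)\ge1/4$ for all $n$.

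The usual truncation of the filter restores mixing, with no density assumption.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $m\ge1$ be an integer and put $\tilde X^{[m]}_t(u)=\mu(u)+\sum_{|j|\le m}a(u,j)\tilde\varepsilon_{t-j}$. This sequence is strictly stationary, has $\beta(n)=0$ for $n>2m$, and satisfies*

$$\|X_{t,T}-\tilde X^{[m]}_t(u)\|_2\le C\Big(\Big|\frac tT-u\Big|^\theta+\frac1T\Big)+\frac{M_\varepsilon}{m}\sum_j|j|\,\bar a_j.$$

*Proof.* A fixed finite filter of an i.i.d. sequence is strictly stationary. For $n>2m$, its values at times $t\le0$ and $t\ge n$ use disjoint sets of innovations. The discarded terms have $L^2$ norm at most $M_\varepsilon\sum_{|j|>m}\bar a_j\le\frac{M_\varepsilon}m\sum_j|j|\bar a_j$. □

Taking $m=T$ preserves the rate in (3.2). A blocking argument inside the sample calls for a smaller $m$ and must account for the last term.

### 3.3 Generalization bound

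Let $\hat R$ and $R$ denote training error and population error. For stationary β-mixing data, [1, Theorem 3.5] states that, with probability at least $1-\delta-K\beta(L)$,

$$|\hat R(f_M)-R(f_M)|\le2\mathfrak R_K(H)+\sqrt{\frac{\log(2/\delta)}{2K}}.\tag{3.3}$$

Here $\mathfrak R_K(H)=\mathbb E\sup_{h\in H}\frac1K\sum_i\sigma_ir_i(h)$, where the $\sigma_i$ are independent fair signs and $r_i(h)$ is the error rate of $h$ on block $i$ of an i.i.d. sample. That statement restricts neither $M$ nor the edge of the weak learner. Its proof bounds the complexity of $\operatorname{sgn}(\operatorname{conv}H)$ by that of $\operatorname{conv}H$. This step is invalid, and the conclusion fails too.

**Proposition 3.3.** *Let $(x_t,y_t)$ be i.i.d., with $x_t$ uniform on $[0,1]$ and $y_t$ an independent fair sign. Let $H$ consist of the functions $[0,1]\to\{\pm1\}$ that are constant outside at most one point. Set $K=16^L$, $T=KL$ and $M=T^3$. Then $\mathfrak R_K(H)\le3\cdot4^{-L}$ and, with probability tending to one as $L\to\infty$,*

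$$R(f_M)-\hat R(f_M)\ge\frac{2^{-L}}{2L}.$$

*Hence, for each fixed $\delta\in(0,1)$, inequality (3.3) fails with probability tending to one, although $\beta(L)=0$.*

*Proof.* The algorithm fits every example carrying one of the two labels, and at least one example in each block. See Appendix A.2. □

Valid bounds use margins or the complexity of the class of ensembles. We refer to Schapire et al. [9] for independent data and to Mohri and Rostamizadeh [8] for β-mixing data.

### 3.4 Discussion

The existence theorem for optimal plans rests on Prokhorov's compactness theorem and the lower semicontinuity of the transport cost. On the line one could use the quantile coupling instead, but its optimality must also be proved, and it does not cover $d>1$. Allowing an error of $1/T$ avoids both arguments in every dimension.

The price in the constants can be made arbitrarily small. Suppose that $\theta=1$ and $uT$ is an integer. In Appendix A.1, allow an error of $\eta/T$ instead of $1/T$, with $\eta>0$, and keep the terms in $|t/T-u|$ and $1/T$ apart. The bound becomes $c_1|t/T-u|+c_2/T$, where

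$$c_1=L_\mu+\sum_j(M_\varepsilon\ell_j+L_\varepsilon\bar a_j),\qquad c_2=\sum_j(M_\varepsilon b_j+L_\varepsilon|j|\bar a_j)+\eta\sum_j\bar a_j.$$

Apart from the last term, these are the constants obtained in [1], with $|a(u,j)|$ bounded by $\bar a_j$.

## 4 Conclusion

Under the assumptions of [1], the stationary approximation theorem and its three variants follow from a choice of nearly optimal pairs and one termwise estimate. Truncation supplies a β-mixing approximant. To turn this approximation into a guarantee for BlockBoost, one needs a bound for stationary data other than (3.3).

## A Proofs of Main Results

### A.1 Stationary approximation

*Proof of Theorem 3.1.* Fix $T$ and $u$, and put $k=\lceil uT\rceil$. By (A3) and the definition of $W_2$ as an infimum, for each $s\in\mathbb Z$ there is a pair $\varepsilon_s\sim P_{s,T}$, $\tilde\varepsilon_s\sim P_{k,T}$ with

$$\|\varepsilon_s-\tilde\varepsilon_s\|_2\le\frac{L_\varepsilon|s-k|+1}{T}.$$

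Take these pairs independent over $s$. Then $(\varepsilon_s)$ has the law of the original innovation sequence, and we use it in (3.1). Both series converge absolutely, in $L^2$ and almost surely, because their $j$th terms have $L^2$ norm at most $M_\varepsilon(\bar a_j+b_j)$. The process $\tilde X(u)$ is a fixed filter of the i.i.d. sequence $(\tilde\varepsilon_s)$, so it is strictly stationary.

Put $\rho=|t/T-u|^\theta+1/T$. Since $|t/T-u|\le1$, we have $|t/T-u|+1/T\le\rho$. Together with $|k-uT|\le1$ and (A1), this gives

$$\frac{|t-j-k|}{T}\le(1+|j|)\rho,\qquad|a_{t,T}(j)-a(u,j)|\le(b_j+\ell_j)\rho.$$

The identity $a\varepsilon-a'\tilde\varepsilon=(a-a')\varepsilon+a'(\varepsilon-\tilde\varepsilon)$ and the triangle inequality now yield

$$\begin{aligned}
\|X_{t,T}-\tilde X_t(u)\|_2
&\le L_\mu\rho+\sum_j\Big(|a_{t,T}(j)-a(u,j)|\,\|\varepsilon_{t-j}\|_2+\bar a_j\|\varepsilon_{t-j}-\tilde\varepsilon_{t-j}\|_2\Big)\\
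&\le L_\mu\rho+\sum_j\Big(M_\varepsilon(b_j+\ell_j)+(L_\varepsilon+1)(1+|j|)\bar a_j\Big)\rho=C\rho.
\end{aligned}$$

The mean square bound follows from $(x+y)^2\le2x^2+2y^2$. □

### A.2 Counterexample to the generalization bound

*Proof of Proposition 3.3.* The $x_t$ are almost surely distinct, so each $h\in H$ differs from a constant $s\in\{\pm1\}$ at no more than one sample point. By Cauchy–Schwarz,

$$\mathfrak R_K(H)\le\frac1T+\sum_{s=\pm1}\mathbb E\Big|\frac1K\sum_i\sigma_ir_i(s)\Big|\le\frac1T+\frac2{\sqrt K}\le3\cdot4^{-L}.$$

Let $N_s$ count the labels equal to $s$, and let $A_s$ count the blocks whose labels all equal $s$. The variables $N_s/T$ and $A_s/T$ have means $1/2$ and $2^{-L}/L$, and variances at most $1/T$. By Chebyshev's inequality, each is within $2^{-L}/(4L)$ of its mean except with probability at most $16L\,4^{-L}$. Hence, with probability tending to one,

$$N_s\ge2\quad\text{and}\quad\frac{N_s+A_{-s}}T\ge\frac12+\frac{2^{-L}}{2L}\qquad\text{for both signs }s.\tag{A.1}$$

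Fix such a sample, with distinct $x_t$.

*The algorithm runs for all $M$ rounds.* Each label occurs at least twice and all weights are positive, so $e_m>0$. Choose $t$ with $D_m(t)\ge1/T$. Consider the constant $y_t$, and the function equal to $y_t$ at $x_t$ and to $-y_t$ elsewhere. Both lie in $H$, and their weighted errors sum to $1-D_m(t)$. Thus $e_m\le\frac12-\frac1{2T}$.

*Every block contains a correctly classified point.* We use the potential argument of Freund and Schapire [7], in the block form of [1]. Put

$$\Phi_m=\sum_i\exp\Big(-\frac1L\sum_{t\in B_i}y_tF_m(x_t)\Big).$$

Convexity of the exponential within each block gives

$$\frac{\Phi_m}{\Phi_{m-1}}\le\sum_tD_m(t)e^{-\alpha_my_th_m(x_t)}=2\sqrt{e_m(1-e_m)}\le e^{-1/(2T^2)}.$$

Therefore $\Phi_M\le Ke^{-T/2}<1$, and $\sum_{t\in B_i}y_tF_M(x_t)>0$ for every $i$.

*All points carrying one of the labels are correctly classified.* Let $s_m$ be the value that $h_m$ takes outside at most one point. If $h_m(x_t)\ne s_m$, then $h_m(x_t)=y_t$, since otherwise the constant $s_m$ would have a smaller error. So $y_th_m(x_t)\ge y_ts_m$ for all $t$. With $c=\sum_m\alpha_ms_m$, it follows that $y_tF_M(x_t)\ge y_tc$. Every point with label $s=\operatorname{sgn}c$ is thus correctly classified.

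The last two facts give at least $N_s+A_{-s}$ correct predictions. By (A.1), $\hat R(f_M)\le\frac12-\frac{2^{-L}}{2L}$. A fresh label is a fair sign independent of its covariate and of the sample, so $R(f_M)=\frac12$. Finally, for fixed $\delta$ the right side of (3.3) is $O(4^{-L})$, which is smaller than $2^{-L}/(2L)$ for large $L$. □
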